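# THE MEAN NUMBER OF FEASIBLE COMPONENTS OF A LINEAR PROGRAM WITH A RANDOMLY TRANSLATED REVERSE CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

A reverse convex constraint removes an open convex set $G$ from a polytope in $R^n$. What remains can have exponentially many connected components.

Let $G$ be bounded, and translate it uniformly at random among the positions in which it covers a given point, such as the optimum of the underlying linear program. We prove that the mean number of components is then at most 6, whatever the dimension, the polytope and the shape of $G$. For a fixed number $k$ of bounded centrally symmetric sets, translated independently in this way, the largest possible mean has order $n^{k-1}$. For one arbitrary convex set translated uniformly within distance $\delta$, a polytope in the unit ball and fixed $n\ge4$, it has order $\delta^{2-n}$.

## 1. INTRODUCTION

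We are concerned with the feasible region of Problem (R):

$$\text{Min } f(x)\quad\text{s.t.}\quad x\in S,\quad g(x)\ge 0. \tag{1.1}$$

Here $f$ is linear, $S\subset R^n$ is a polytope and $g:R^n\to R^1$ is convex. The feasible region is $S\setminus G$, where $G=\{x: g(x)<0\}$ is assumed nonempty. We write $\beta(F)$ for the number of connected components of a compact set $F$, with $\beta(\emptyset)=0$.

Problem (R) was studied by Hillestad and Jacobsen [7] and by Muu [10], who points out that its feasible region is in general disconnected. It can be so to an extreme degree. For even $n$, Bach, Disser, Huiberts and Mosis [1, Theorem 3.6] construct a polytope with $2n$ facets whose $2^n$ vertices project to distinct points of a parabola. After a linear change of coordinates, the constraint $x_1^2-x_2\ge0$ from the example in [10] leaves exactly these vertices.

We ask how disconnected the region is on average. The algorithm of [10] suggests how to take the average. It first finds a minimizer $s^0$ of $f$ over $S$, and it has further work to do only if $s^0\in G$. Put the origin at $s^0$ and replace $g(x)$ by $g(x+a)$. The feasible region becomes

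$$F(a)=\{x\in S: x+a\notin G\}, \tag{1.2}$$

and the algorithm gets past its initialization exactly when $a\in G$. For bounded $G$ we therefore choose $a$ uniformly in $G$.

We shall prove that the mean of $\beta(F(a))$ is then at most 6. The origin need not be $s^0$ or even belong to $S$, and no smoothness or nondegeneracy is assumed. A bound free of the dimension is peculiar to a single reverse convex constraint. With a fixed number $k$ of independently translated, bounded, centrally symmetric sets, the worst mean has order $n^{k-1}$. We also treat small translations, in the spirit of smoothed analysis [11]. If $S$ lies in the unit ball, $a$ is uniform in a ball of radius $\delta$ and $n\ge4$ is fixed, the worst mean has order $\delta^{2-n}$.

The closest earlier work is in integral geometry. Hug and Schätzle [9] integrate over translations the Euler characteristic of the intersection of a convex surface with a convex body or surface. In high dimension this alternating sum does not control the number of components. Hann [6] and Hug [8] bound the mean number of normals through a uniform point of a convex body; see the survey [3]. For symmetric bodies their bound is $3^n-1$, and it is attained. These results count critical points. Such a count cannot yield our constant, since (R) may have $n$ local minima for every $a\in G$ (see the final remark). We know of no earlier bound on the mean number of components that is independent of $n$.

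Several ideas are borrowed. Moving overlapping sets to disjoint positions and comparing volumes is the method of [6]. Our way of representing components is a form of the elder rule of persistent homology [5]. Counting long-lived components by a packing argument follows [2], and Lemma 2.4 uses a device of Dudley [4]. The main new step is Lemma 2.3.

## 2. DESCRIPTION OF THE METHOD

We reduce to polyhedral $G$ and charge each component to a facet. The translations charged to a facet are then moved along rays from the origin, so that different facets occupy disjoint parts of the closure of $G$.

*Reduction to polytopes*

**Lemma 2.1.** Let $G^1\subset G^2\subset\dots$ be open sets with union $G$, and let $F^j(a)$ be the corresponding regions (1.2). Then $\beta(F(a))\le\liminf_j\beta(F^j(a))$. The same holds when several sets are removed and each is approximated in this way.

**Proof.** A compact set has at least $p$ components if and only if it can be covered by $p$ disjoint open sets, each of which it meets. The compact sets $F^j(a)$ decrease to $F(a)$. Hence such a cover of $F(a)$ is also one of $F^j(a)$ for all large $j$. □

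The open sets in this proof can be taken to be finite unions of rational balls, which shows that $\beta(F(a))$ is a Borel function of $a$. Every open convex set is an increasing union of interiors of polytopes, and these can be chosen centrally symmetric if the set is. By Fatou's lemma, it suffices to prove the upper bounds of Section 3 for interiors of polytopes.

*Caps and leaders*

Let $G=\{y:\langle\nu_i,y\rangle<h_i\text{ for all } i\}$, with one inequality for each facet. The positive scaling of each inequality will be chosen later. Fix a point $x^i$ maximizing $\langle\nu_i,\cdot\rangle$ over $S$, and for $a\in R^n$ put

$$d_i(a)=h_i-\langle\nu_i,a\rangle,\qquad \eta_i(a)=\langle\nu_i,x^i\rangle-d_i(a),$$

$$K_i(a)=\{x\in S:\langle\nu_i,x\rangle\ge d_i(a)\}.$$

We call $K_i(a)$ a *cap* and $\eta_i(a)$ its *depth*. The region $F(a)$ is the union of the caps. A cap is nonempty exactly when its depth is nonnegative, and it then contains $x^i$.

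Let $I$ be a set of facets. An index $i\in I$ is a *leader* of $I$ at $a$ if $K_i(a)$ is nonempty and meets no cap $K_j(a)$ with $j\in I\setminus\{i\}$ and $\eta_j(a)\ge\eta_i(a)$.

**Lemma 2.2.** For almost every $a$, the number of components of $\bigcup_{i\in I}K_i(a)$ is at most the number of leaders of $I$ at $a$.

**Proof.** The vectors $\nu_i$ are distinct, so the depths are distinct for almost every $a$. Caps are convex, so each component is a union of caps. The deepest cap of a component is a leader. □

*The packing map*

Now let $a\in G$, so that $d_j(a)>0$ for every facet $j$. Take $I=\{i:\langle\nu_i,x^i\rangle>0\}$. The caps with other indices are empty. Scale the inequalities so that

$$\langle\nu_i,x^i\rangle=1\qquad(i\in I). \tag{2.1}$$

Then $\eta_i=1-d_i$, and $\langle\nu_i,x\rangle\le1$ on $S$. Denote by $A_i$ the set of $a\in G$ at which $i$ is a leader of $I$. For $a\in A_i$ define

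$$\Phi_i(a)=a+\bigl(t-\sigma(t)\bigr)x^i,\qquad t=d_i(a)\in(0,1],\quad \sigma(t)=\tfrac13\min\{t,1-t\}. \tag{2.2}$$

By (2.1), $d_i(\Phi_i(a))=\sigma(t)$.

**Lemma 2.3.** The sets $\Phi_i(A_i)$, $i\in I$, lie in the closure of $G$ and are pairwise disjoint.

**Proof.** Let $a\in A_i$ and $t=d_i(a)$. Suppose that $a+tx^i$ is outside the closure of $G$. Then some facet $j$ satisfies

$$t\langle\nu_j,x^i\rangle>d_j(a)>0.$$

It follows that $j\in I$, $j\ne i$ and $d_j(a)<t$. Since $t\le1$, it also follows that $x^i\in K_j(a)$. Thus a deeper cap meets $K_i(a)$, which is impossible. So $a+tx^i$ lies in the closure of $G$, and by convexity so does $\Phi_i(a)$.

Now suppose that $\Phi_i(a)=\Phi_j(b)=z$, where $a\in A_i$, $b\in A_j$ and $i\neq j$. Put $t_i=d_i(a)$ and $t_j=d_j(b)$. For $l=i,j$ put $\sigma_l=\sigma(t_l)$ and $\theta_l=t_l-\sigma_l>0$. We may assume that $\sigma_i\le\sigma_j$. From $b=z-\theta_jx^j$ and $a=z-\theta_ix^i$ we get

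$$0<d_i(b)=\sigma_i+\theta_j\langle\nu_i,x^j\rangle, \tag{2.3}$$

$$0<d_j(a)=\sigma_j+\theta_i\langle\nu_j,x^i\rangle. \tag{2.4}$$

By (2.3), $d_i(b)\le\sigma_j+\theta_j=d_j(b)$. So $K_i(b)$ is at least as deep as $K_j(b)$. We shall find a point in both caps, contrary to $b\in A_j$.

Let

$$\lambda=\theta_j+\sigma_i,\qquad u=(\theta_jx^j+\sigma_ix^i)/\lambda\in S .$$

Note that $0<\lambda\le t_j\le1$. By (2.3),

$$\langle\nu_i,u\rangle=d_i(b)/\lambda\ge d_i(b),$$

so $u\in K_i(b)$. Since $\theta_i\ge2\sigma_i$, inequality (2.4) gives

$$\sigma_i\langle\nu_j,x^i\rangle\ge-\sigma_i\sigma_j/\theta_i\ge-\sigma_j/2.$$

Moreover, $\frac32\sigma_j=\frac12\min\{t_j,1-t_j\}\le t_j(1-t_j)$. Therefore

$$\langle\nu_j,u\rangle\ge\frac{t_j-\frac32\sigma_j}{\lambda}\ge\frac{t_j^2}{\lambda}\ge t_j=d_j(b),$$

so $u\in K_j(b)$. □

*Disjoint caps*

The last lemma is needed only for small translations. From now on $B$ is the closed Euclidean unit ball.

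**Lemma 2.4.** Let $S\subset B$ and $0<\eta<1$. Let $u_1,\dots,u_N$ be unit vectors for which the sets $\{x\in S:\langle u_i,x\rangle\ge\max_S\langle u_i,\cdot\rangle-\eta\}$ are pairwise disjoint. Then $N\le 2n3^{n-1}\eta^{-(n-1)/2}$.

**Proof.** Let $v^i$ maximize $\langle u_i,\cdot\rangle$ over $S$, and put $p^i=v^i+u_i$. For $i\ne j$ we have $\langle u_i,v^i-v^j\rangle>\eta$, whence

$$|p^i-p^j|^2\ge4\langle u_i-u_j,v^i-v^j\rangle>8\eta.$$

So the balls of radius $\sqrt\eta$ about the $p^i$ are disjoint. Each $p^i$ is at distance 1 from $S$, so these balls lie in the shell where the distance from $S$ is between $1-\sqrt\eta$ and $1+\sqrt\eta$. The parallel bodies of $S$ in this range are convex subsets of $3B$. Hence the shell has volume at most $2\sqrt\eta\,n3^{n-1}\operatorname{vol}B$. Comparing volumes gives the bound. □

## 3. THE MEAN NUMBER OF COMPONENTS

**Theorem 1.** Let $S\subset R^n$ be a polytope and $G$ a nonempty bounded open convex set. If $a$ is uniform in $G$, then

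$$E\,\beta(F(a))\le6.$$

*Proof.* We may assume that $G$ is the interior of a polytope. By Lemma 2.2,

$$\int_G\beta(F(a))\,da\le\sum_{i\in I}\operatorname{vol}A_i.$$

On the part of $A_i$ where $d_i\le\frac12$, the map $\Phi_i$ is affine with linear part $v\mapsto v-\frac23\langle\nu_i,v\rangle x^i$. On the other part it is affine with linear part $v\mapsto v-\frac43\langle\nu_i,v\rangle x^i$. By (2.1) the determinants are $\frac13$ and $-\frac13$. Each part therefore has volume at most $3\operatorname{vol}\Phi_i(A_i)$. Lemma 2.3 now gives

$$\sum_i\operatorname{vol}A_i\le6\sum_i\operatorname{vol}\Phi_i(A_i)\le6\operatorname{vol}G.$$

□

Since the origin is not required to lie in $S$, Theorem 1 also applies to any polytope cut out of $S$. This allows us to treat several constraints.

**Theorem 2.** Let $S\subset R^n$ be a polytope and $G_1,\dots,G_k$ nonempty, bounded, open, centrally symmetric convex sets. Let $a_1,\dots,a_k$ be independent, with $a_l$ uniform in $G_l$, and put

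$$F=\{x\in S: x+a_l\notin G_l,\ l=1,\dots,k\}.$$

Then $E\,\beta(F)\le(k+6)(2n+1)^{k-1}$. For $n\ge k\ge2$ there are such data with $E\,\beta(F)\ge c_kn^{k-1}$, where $c_k>0$ depends only on $k$.

*Proof.* We may assume that the $G_l$ are interiors of symmetric polytopes. Call the lexicographically smallest point of a compact set its *first point*.

Let $p$ be the first point of a component of $F$, and let $L=\{l:p+a_l\in\partial G_l\}$. For each $l\in L$ choose a facet $\Gamma_l$ of $G_l$ containing $p+a_l$. Write its inequality as $\langle\nu_l,y\rangle<h_l$ with $|\nu_l|=1$, and put $d_l=h_l-\langle\nu_l,a_l\rangle$. For $J\subset L$ let

$$Q_J=\{x\in S:\langle\nu_l,x\rangle\ge d_l,\ l\in J\}.$$

There are two cases.

(i) If $|L|<k$, take $J=L$. The points of $Q_J$ near $p$ belong to the component of $p$. Since $Q_J$ is convex, $p$ is the first point of $Q_J$.

(ii) If $|L|=k$, take $J=\{1,\dots,k-1\}$. The set $\{x\in Q_J:x+a_k\notin G_k\}$ lies in $F$ and contains $p$. So $p$ is the first point of one of its components.

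Now fix the case, the set $J$ and the facets $\Gamma_l$, $l\in J$. Call the first points described in that case *candidates*. We must count the candidates $p$ that satisfy

$$p+a_l\in\Gamma_l\qquad(l\in J). \tag{3.1}$$

For $l\in J$, describe $a_l$ by $d_l$ and by its orthogonal projection $a_l'$ onto $\nu_l^\perp$. The candidates do not depend on the $a'_l$. For each candidate, (3.1) confines $a_l'$ to a set of $(n-1)$-volume at most $|\Gamma_l|$. Also $0<d_l<w(\Gamma_l)$, where $w(\Gamma_l)$ is the width of $G_l$ in the direction $\nu_l$. In case (i) there is at most one candidate. In case (ii), for fixed $(d_l)_{l\in J}$, the mean number of candidates over $a_k$ is at most 6 by Theorem 1.

By Fubini's theorem, the mean number of candidates satisfying (3.1) is at most

$$\prod_{l\in J}\frac{|\Gamma_l|\,w(\Gamma_l)}{\operatorname{vol}G_l}$$

in case (i), and at most six times this in case (ii). The pyramid joining the centre of $G_l$ to a facet $\Gamma$ has volume $|\Gamma|w(\Gamma)/(2n)$. So each factor sums to $2n$ over the facets of $G_l$, and

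$$E\,\beta(F)\le\sum_{j<k}\binom kj(2n)^j+6(2n)^{k-1}\le(k+6)(2n+1)^{k-1}.$$

For the lower bound take

$$S=\Bigl\{x\ge0:\sum_i x_i\le1\Bigr\},\qquad G_l=(0,1)^n. \tag{3.2}$$

The numbers $d_{li}=1-(a_l)_i$ are independent and uniform in $(0,1)$. A point $x\in S$ is feasible when for each $l$ there is an $i$ with $x_i\ge d_{li}$.

Fix distinct indices $i_1,\dots,i_k$, and put $t_l=d_{li_l}$ and $\rho=1-\sum_l t_l$. With probability $(2k)^{-k}/n$ we have

$$\frac1{2k}\le t_l\le\frac1k\quad(l<k),\qquad0\le\rho\le\frac1{2kn}.$$

In that event also $t_k\ge1/(2k)$, and $P=\{x\in S:x_{i_l}\ge t_l\text{ for all }l\}$ is a nonempty convex subset of $F$. On $P$ the chosen coordinates are at most $1-1/(2k)$, and the others are at most $\rho$.

The conditional probability that every $d_{li}$ with $i\ne i_l$ exceeds the maximum of $x_i$ on $P$ is therefore at least

$$(2k)^{-k(k-1)}(1-\rho)^{k(n-k)}\ge\tfrac12(2k)^{-k(k-1)}.$$

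When this happens, $F$ coincides with $P$ near $P$, so $P$ is a component. This component determines $(i_1,\dots,i_k)$, since no other inequality $x_i\ge d_{li}$ holds anywhere on it. Hence

$$E\,\beta(F)\ge\tfrac12(2k)^{-k^2}(n-1)(n-2)\cdots(n-k+1)\ge c_kn^{k-1}.$$

□

We turn to small translations. Here $G$ may be unbounded, as it is in the example of [10].

**Theorem 3.** Let $n\ge4$ and $0<\delta\le\frac15$, and let $a$ be uniform in $\delta B$. For every polytope $S\subset B$ and every open convex set $G$,

$$E\,\beta(F(a))\le C_n\delta^{2-n}.$$

For $g(x)=|x|^2-1$ there is a polytope $S\subset B$, depending on $\delta$, with $E\,\beta(F(a))\ge c_n\delta^{2-n}$. The positive constants $c_n$ and $C_n$ depend only on $n$.

*Proof.* We may assume that $G$ is the interior of a polytope. Divide its facets into $2n$ classes according to the position and sign of a largest coordinate of the normal, in absolute value. The number of components of a union is at most the sum of the numbers for its parts. So it suffices to treat the union of the caps in one class $I$.

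Let $e$ be the signed coordinate vector of this class. In place of (2.1), scale so that $\langle\nu_i,e\rangle=1$. Then $|\nu_i|\le\sqrt n$. By Lemma 2.2 we need only count the leaders of $I$, and we do this according to depth.

*Depth less than $\delta^2$.* Let $i$ be a leader at $a$, and put $y=a+x^i-\eta_i(a)e$. For $j\in I$,

$$\langle\nu_j,y\rangle-h_j=\langle\nu_j,x^i\rangle-d_j(a)-\eta_i(a).$$

This is zero for $j=i$. It is negative for $j\ne i$, since otherwise $x^i\in K_j(a)$ and $\eta_j(a)\ge\eta_i(a)$. Thus the line through $a+x^i$ with direction $e$ meets the hyperplane of facet $i$ strictly before the other hyperplanes of the class.

Let $D_i$ be the set of points of $e^\perp\cap2B$ whose lines in direction $e$ have this property. The sets $D_i$ are disjoint, and the projection of $a+x^i$ onto $e^\perp$ lies in $D_i$. On each line parallel to $e$, the condition $0\le\eta_i(a)<\delta^2$ defines an interval of length $\delta^2$. So the mean number of these leaders is at most

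$$\frac{\delta^2\sum_i\operatorname{vol}_{n-1}D_i}{\operatorname{vol}(\delta B)}=O(\delta^{2-n}).$$

*Depth in $[\eta,2\eta)$, where $\delta^2\le\eta\le\delta$.* Move $a$ along a line in direction $e$. All depths grow at unit rate, so their order is fixed and the caps increase. If $i$ is somewhere a leader with depth in $[\eta,2\eta)$, it is therefore also a leader at the point of the line where its depth equals $\eta$.

Let $i,j$ be two such indices, with $\eta_i\ge\eta_j$. At the point where $\eta_j=\eta$, the caps $K_i$ and $K_j$ are disjoint, and $K_i$ has depth at least $\eta$. So the caps of depth exactly $\eta$ with normals $\nu_i$ and $\nu_j$ are disjoint. By Lemma 2.4, applied with $\eta/\sqrt n$, the line carries $O(\eta^{-(n-1)/2})$ such indices. Each is counted on an interval of length at most $\eta$.

Integrating over the lines that meet $\delta B$ gives a mean of $O(\delta^{-1}\eta^{(3-n)/2})$. Since $n\ge4$, the sum over $\eta=\delta^2,2\delta^2,4\delta^2,\dots$ is $O(\delta^{2-n})$.

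*Depth at least $\delta$.* The caps of the leaders at a given $a$ are disjoint. By Lemma 2.4, the number of these leaders is $O(\delta^{-(n-1)/2})=O(\delta^{2-n})$. This proves the upper bound.

For the lower bound let $h=5\delta$. Let $X$ be a maximal subset of the unit sphere with pairwise distances at least $h$, and let $S$ be its convex hull. Then $|X|$ is at least a constant times $\delta^{1-n}$. Put $q(x)=|x+a|^2-1$.

Suppose that $v\in X$ satisfies $0\le q(v)\le\delta^2$, so that $v\in F(a)$. The hyperplane $\langle v,x\rangle=1-h^2/4$ strictly separates $v$ from the rest of $X$. Its intersection with $S$ is the convex hull of the points

$$u=v+\lambda(v'-v),\qquad v'\in X\setminus\{v\},\quad \ell=|v'-v|,\quad\lambda\ell^2=h^2/2.$$

Since $\ell\ge h$, we have $\lambda\le\frac12$ and $\lambda\ell\le h/2$. Hence

$$q(u)=q(v)+2\lambda\langle a,v'-v\rangle-\lambda(1-\lambda)\ell^2\le\delta^2+\delta h-h^2/4<0.$$

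By convexity of $q$, the hyperplane misses $F(a)$. So the component of $v$ contains no other point of $X$.

It remains to estimate the probability of $0\le q(v)\le\delta^2$. Write $a=a'+\tau v$ with $a'\perp v$, so that $q(v)=|a'|^2+2\tau+\tau^2$. If $|a'|\le\delta/2$, the condition holds on a subinterval of $|\tau|\le\delta^2/2$ of length at least $\delta^2/3$. All these points $a$ lie in $\delta B$. The probability is therefore at least a constant times $\delta$, and summing over $v\in X$ completes the proof. □

The following planar example shows that the constant of Theorem 1 cannot be replaced by any number below $12/5$:

$$\begin{aligned}&S:\quad x_1\le\tfrac25,\quad x_2\le\tfrac25,\quad x_1+x_2\ge-\tfrac25,\\ &g(x)=\max\{-x_1,\,-x_2,\,x_1+x_2-1\}.\end{aligned}$$

Here $G$ is a triangle. Put $a_3=1-a_1-a_2$ and $x_3=-x_1-x_2$. The caps are $K_i(a)=\{x\in S:x_i\le-a_i\}$, and each $a_i$ exceeds a given $t\in[0,1]$ with probability $(1-t)^2$.

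The cap $K_i(a)$ is nonempty exactly when $a_i\le\frac45$, which has probability $\frac{24}{25}$. Two caps meet exactly when the remaining coordinate of $a$ is at least $\frac35$, which has probability $\frac4{25}$. At most one pair can meet. Therefore

$$E\,\beta(F(a))=3\cdot\frac{24}{25}-3\cdot\frac4{25}=\frac{12}5.$$

The best constant thus lies between $12/5$ and $6$. We have not determined it.

**Remark.** Theorem 1 has no analogue for local minima or for the first Betti number. Take the data (3.2) with $k=1$ and $f(x)=\sum_i x_i$, and write $d_i=1-a_i$. Then $s^0=0$, and the edges of the initial cone of [10] leave $G-a$ at the points $y^i=d_ie_i$. All $n$ of these points are strict local minima, for every $a\in G$.

A family of caps has a common point exactly when its numbers $d_i$ sum to at most 1. Let $d_m$ be the smallest of the $d_i$. In the nerve of the caps, every face outside the star of $m$ is maximal. By the nerve theorem, the first Betti number of $F(a)$ is therefore the number of pairs $\{i,j\}$ not containing $m$ with $1-d_m<d_i+d_j\le1$. Given the minimum $\mu$ of the other $n-2$ numbers, a fixed pair qualifies with probability $\mu+O(\mu^2)$. Since $E\mu=1/(n-1)$ and $E\mu^2=O(n^{-2})$, the mean first Betti number is $n/2+O(1)$.
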